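# Actor-only Algorithms Need Memoryless Update Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo policy gradient methods update the policy at random regeneration instants. The Actor-only algorithm (AOA) instead updates at deterministic instants whose gaps grow to infinity. We ask which deterministic schedules can be used in this way, and give a necessary and sufficient condition for tabular softmax policies. A schedule acts as a discount sequence: it gives a reward $k$ steps ahead the weight $w_k$, the fraction of time at which the last update is at least $k$ steps old. We prove that AOA settles on every ergodic Markov decision process (MDP), outside a null set of rewards, if and only if the schedule is *memoryless*, i.e., $w_k=\gamma^k$ for some $\gamma\in[0,1]$. In that case it approaches a $\gamma$-optimal policy. For every other sequence $w$, there is a three-state MDP on which the algorithm almost surely, from every initialization, travels forever between nearly the best and nearly the worst policy. In particular, every fixed update period $L\ge2$ fails, even on chains that mix in about one step. In contrast, the deterministic schedule $n_m=m+n_{\lfloor\gamma m\rfloor}$ with $\gamma=1-1/L$ updates equally often and succeeds.

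## 1 Introduction

An actor-only reinforcement learning (RL) algorithm holds its policy fixed, gathers rewards, and then updates the policy without learning a value function. In average-reward problems, the classical time to update is the return to a reference state. Such returns can be rare and irregular. The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited below as (AOA), avoids them by fixing the update instants in advance. It estimates gradients by simultaneous perturbation stochastic approximation (SPSA).

The gaps in that schedule tend to infinity, so the policy is revised less and less often. It is natural to ask whether a steady update rate is possible. One expects that any fixed gap well above the mixing time will do, at the price of a small bias. We show that convergence depends on the *distribution* of the gaps, and that exactly one distribution works at each update rate. Our contributions are as follows.

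- We identify the limiting ordinary differential equation (ODE) of AOA under a general schedule. It is a policy gradient (PG) equation whose discount sequence is the age profile of the schedule (Lemma 2).
- We show that a geometric profile gives convergence to a neighborhood of the optimal set (Theorem 1). We construct such a deterministic schedule at every update rate (Proposition 1).
- Our main result is the converse. Every non-geometric profile produces almost sure oscillation between nearly best and nearly worst policies on three states (Theorem 2). Every schedule without a profile fails on two states (Theorem 3).

## 2 Related Work

**Update instants:** Aggregation over deterministic, growing blocks goes back to (Bhatnagar & Borkar, 1997). It is combined with SPSA (Spall, 1992) in (Bhatnagar et al., 2001) and in (AOA). These works give sufficient conditions for particular schedules. In (Bhatnagar et al., 2001) there is also a fixed-period method with an extra averaging recursion, which we do not analyze. The bias of truncated or discounted gradient estimates is bounded in (Baxter & Bartlett, 2001; Marbach & Tsitsiklis, 2003), and its effect on the iterates in (Tadić & Doucet, 2017). Such bounds do not decide whether the iterates settle.

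**Geometric discounting:** Discounted action values combined with undiscounted state weights need not give a gradient field (Nota & Thomas, 2020). Tabular updates of this kind nevertheless converge (Laroche & Tachet des Combes, 2021; Wang et al., 2025). The Lyapunov argument in Theorem 1 adapts this policy improvement idea to a box constraint.

**Other discounting and cycling:** It is classical that non-geometric discounting makes preferences time-inconsistent (Strotz, 1955; Lattimore & Hutter, 2014), and this is the intuition behind our converse. In (Cao & Wang, 2026), regularized policy iteration for time-inconsistent MDPs is shown to converge under strong discounting, and an example with a period-two orbit is given. Cycling caused by nonuniform sampling in Monte-Carlo policy iteration is shown in (Chen, 2026). Our converse covers every non-geometric profile, uses vanishing steps, and holds with probability one. We know of no earlier characterization of update schedules.

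## 3 Background

Consider an MDP with finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, transition probabilities $P(s'\mid s,a)$ and mean rewards $r(s,a)$. An observed reward equals its mean plus independent, identically distributed, bounded, zero-mean noise.

We use tabular softmax policies $\pi^\theta(s,a)\propto e^{\theta_{s,a}}$. In each state, the logit of one reference action is fixed at zero. The other logits form the parameter $\theta\in\mathcal C=[-B,B]^d$, where $B>0$ is arbitrary and fixed. Let $P_\theta$ and $r_\theta$ be the transition matrix and reward vector under $\pi^\theta$.

**Assumption 1.** *The matrix $P_\theta$ is irreducible and aperiodic.*

Let the row vector $\mu_\theta$ be the stationary distribution, and let $J(\theta)=\mu_\theta r_\theta$ be the average reward. Define
$$
G_0=\mu_\theta\nabla r_\theta,\qquad G_k=\mu_\theta(\nabla P_\theta)P_\theta^{k-1}r_\theta\quad(k\ge1),\qquad F_w=\sum_{k\ge0}w_kG_k. \tag{1}
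$$
Here $w$ is a *discount sequence*, meaning $w_0=1$ and $w_k\in[0,1]$. The vector $G_k$ measures the effect of one decision on the reward $k$ steps later. By the PG theorem (Sutton et al., 2000), $F_{\mathbf 1}=\nabla J$.

For $\gamma<1$, let $V_\gamma^\theta=(I-\gamma P_\theta)^{-1}r_\theta$ and $\mathcal V_\gamma(\theta)=\sum_sV_\gamma^\theta(s)$. Put $\mathcal V_1=J$. We call the set $\Theta_\gamma$ of maximizers of $\mathcal V_\gamma$ on $\mathcal C$ the *$\gamma$-optimal set*.

## 4 Algorithm and Proposed Schedules

### 4.1 AOA with an Arbitrary Schedule

A *schedule* is a deterministic integer sequence $0=n_0<n_1<\cdots$. Its $m$th block is $I_m=\{n_m,\dots,n_{m+1}-1\}$, of length $L_m$. The step sizes are $\alpha_j=(1+j)^{-\sigma}$ with $1/2<\sigma\le1$. Block $m$ has weight $\beta_m=\sum_{j\in I_m}\alpha_j$.

---
**Algorithm 1** AOA with schedule $(n_m)$

**Input:** $\delta\in(0,1]$, $\theta(0)\in\mathcal C$, and initial states for two simulations.

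For $m=0,1,\dots$:

1. Draw $\Delta(m)$ uniformly from $\{\pm1\}^d$, independently of the past.
2. During $I_m$, continue the two simulations independently under $\theta(m)$ and $\theta(m)+\delta\Delta(m)$. Observe their rewards $r(j)$ and $r^+(j)$.
3. With $\Lambda$ the projection onto $\mathcal C$, set
$$
\theta(m+1)=\Lambda[\theta(m)+Y_m],\qquad Y_m=\frac{\Delta(m)}{\delta}\sum_{j\in I_m}\alpha_j\big(r^+(j)-r(j)\big).
$$
---

Each simulation keeps its own state, as the analysis in (AOA) requires. The pseudocode printed there resets the perturbed state at every step, and we do not adopt that reset.

**Assumption 2.** $\sum_m\beta_m^2<\infty$.

Both assumptions hold throughout. The original schedule closes a block when its weight reaches about $(1+n_m)^{-\sigma'}$, where $1/2<\sigma'<\sigma$. It satisfies Assumption 2 and has $L_m\to\infty$.

### 4.2 Memoryless Schedules

The *age* of a step $j\in I_m$ is $j-n_m$. Put $t_j=\sum_{i<j}\alpha_i$ and $\tau_m=t_{n_m}$. For $t\in[t_j,t_{j+1})$, let $\chi_k(t)$ be the indicator that step $j$ has age at least $k$. Thus $\chi(t)$ is a discount sequence for each $t$.

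**Definition 1.** *A schedule has **profile** $w$ if, for every $k\ge0$ and $T>0$,*
$$
\lim_{t\to\infty}\frac1T\int_t^{t+T}\chi_k(u)\,du=w_k. \tag{2}
$$
*It is **memoryless** with parameter $\gamma\in[0,1]$ if it has profile $w_k=\gamma^k$, where $0^0=1$.*

**Proposition 1.** *(a) If $L_m\to\infty$, the schedule is memoryless with $\gamma=1$.*

*(b) If $L_m\equiv L$, the profile is $w_k=\max\{1-k/L,0\}$.*

*(c) For $0\le\gamma<1$, the schedule*
$$
n_0=0,\qquad n_m=m+n_{\lfloor\gamma m\rfloor} \tag{3}
$$
*satisfies Assumption 2 and is memoryless with parameter $\gamma$. Further, $n_m=m/(1-\gamma)+O(\log m)$ and $L_m=O(\log m)$.*

For $\gamma=1/2$, the block lengths in (3) are $1,2,1,3,1,2,1,4,\dots$.

## 5 Asymptotic Convergence Analysis

We state the results here and prove them in Appendix A. Constants in $O(\cdot)$ are deterministic and do not depend on $m$, $\theta$ or $\delta$. Those in $O_\delta(\cdot)$ may depend on $\delta$. Let $\mathcal F_m$ be the history just before $\Delta(m)$ is drawn.

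### 5.1 The Limiting ODE

**Lemma 1.** *There are deterministic $C^1$ maps $\bar\Psi_m:\mathcal C\to\mathbb R^d$, $\mathcal F_m$-measurable vectors $h_m=O_\delta(\alpha_{n_m})$, and martingale differences $D_m=O_\delta(\beta_m)$ such that*
$$
\Big\|\bar\Psi_m-\int_{\tau_m}^{\tau_{m+1}}F_{\chi(t)}\,dt\Big\|_{C^1}=O(\delta\beta_m), \tag{4}
$$
$$
Y_m=\bar\Psi_m(\theta(m))+D_m+h_m-h_{m+1}+O_\delta(\beta_m^2). \tag{5}
$$

The reason for (4) is that a reward collected at age $l$ has been influenced by the current perturbation through only $l+1$ decisions.

Let $\bar\theta(t)=\theta(m)$ on $[\tau_m,\tau_{m+1})$. Let $\Phi$ be the flow of the projected ODE
$$
\dot\theta=\bar\Lambda(F_w(\theta)), \tag{6}
$$
where $\bar\Lambda$ sets a component to zero when it points out of $\mathcal C$.

**Lemma 2.** *Suppose the schedule has profile $w$. For every $T$, there is $C_T$ independent of $\delta$ such that, almost surely,*
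$$
\limsup_{t\to\infty}\ \sup_{0\le u\le T}|\bar\theta(t+u)-\Phi_u(\bar\theta(t))|\le C_T\delta .
$$

### 5.2 Analysis of Memoryless Schedules

**Theorem 1.** *Suppose the schedule is memoryless with parameter $\gamma$. For every MDP and $\eta>0$, there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and every initialization,*
$$
\limsup_{m\to\infty}\operatorname{dist}(\theta(m),\Theta_\gamma)\le\eta\quad\text{almost surely}.
$$
*For each transition kernel, $\Theta_\gamma$ is a single point for Lebesgue-almost every $r$.*

**Remark 1.** The update rate $1-\gamma$ of (3) is therefore also its discount rate. Let $\theta^*$ maximize $J$ on $\mathcal C$, and let $h^*$ be its differential value function. Every $\theta\in\Theta_\gamma$ satisfies the standard bound $J(\theta^*)-J(\theta)\le(1-\gamma)(\max h^*-\min h^*)$.

### 5.3 Analysis of All Other Schedules

When $J$ is not constant, write $\hat J=(J-\min_{\mathcal C}J)/(\max_{\mathcal C}J-\min_{\mathcal C}J)$.

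**Lemma 3.** *Let $w$ be a discount sequence not of the form $\gamma^k$, and let $\eta>0$. There is a three-state MDP, with $d=2$ and all transition probabilities positive, such that:*

*(a) both partial derivatives of $J$ are nonzero and have one common sign on $\mathcal C$;*

*(b) the Jacobian $DF_w(0)$ has a positive definite symmetric part;*

*(c) for every $\varrho>0$ there is $T$ such that each solution of (6) with $|\theta(0)|\ge\varrho$ visits both $\{\hat J\le\eta\}$ and $\{\hat J\ge1-\eta\}$ during $[0,T]$.*

**Lemma 4.** *Take $w$ and the MDP from Lemma 3. Suppose the schedule has profile $w$ and the reward noise has positive variance. There is $\varrho>0$ such that, for all small $\delta$ and every initialization, almost surely $|\theta(m)|\ge\varrho$ infinitely often.*

**Theorem 2.** *Suppose the schedule has a profile but is not memoryless, and let $\eta>0$. There are a three-state MDP and $\delta_0>0$ such that, for all $\delta\le\delta_0$ and every initialization,*
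$$
\liminf_{m\to\infty}\hat J(\theta(m))\le\eta,\qquad\limsup_{m\to\infty}\hat J(\theta(m))\ge1-\eta\qquad\text{almost surely}.
$$
*This remains true for all reward functions sufficiently close to $r$.*

**Proof sketch of Theorem 2:** Put $U(z)=\sum_{k\ge0}w_{k+1}z^k$. The profile is geometric exactly when $U'=U^2$. We perturb a chain with nontrivial eigenvalue $\lambda$, and choose rewards that cancel the first-order drift. The second-order drift is $U'(\lambda)-U(\lambda)^2$ times a linear field of our choice. We choose an outward spiral, which the projection turns into a circuit along the boundary of $\mathcal C$. Lemma 4 excludes trapping at the center.

**Theorem 3.** *Suppose the schedule has no profile. There are a two-state MDP and $\eta,\delta_0>0$ such that, for all $\delta\le\delta_0$ and every initialization, almost surely $\limsup_mJ(\theta(m))-\liminf_mJ(\theta(m))\ge\eta$. This remains true for all reward functions sufficiently close to $r$.*

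We say that Algorithm 1 *settles* on an MDP if, for every $\eta>0$, all sufficiently small $\delta$ and every initialization, this difference of upper and lower limits is almost surely at most $\eta$. Theorems 1–3 give the characterization.

**Corollary 1.** *Algorithm 1 settles for every transition kernel, every noise law and almost every reward function if and only if its schedule is memoryless.*

Table 1: Behavior of Algorithm 1 for small $\delta$.

| Schedule | Profile $w_k$ | Behavior |
|---|---|---|
| $L_m\to\infty$, as in (AOA) | $1$ | near-optimal for average reward |
| $L_m\equiv1$ | $0^k$ | near-optimal for immediate reward |
| $L_m\equiv L\ge2$ | $\max\{1-k/L,0\}$ | oscillates on a three-state MDP |
| **Schedule (3)** | $\gamma^k$ | near-optimal for discount $\gamma$ |

**Remark 2.** *Comparative analysis:* A schedule with bounded blocks can be memoryless only with $\gamma=0$. Hence bounded delay between updates forces either myopia or failure to settle. Fast mixing does not help. For $L_m\equiv L\ge2$ we have $U'(0)-U(0)^2=-1/L^2$, so $\lambda$ can be arbitrarily small, and every transition law in the example can be nearly uniform. The oscillation covers nearly the whole range of $J$ on $\mathcal C$, but this range is small compared with the single-stage rewards. The result is therefore consistent with the bias bounds in Section 2.

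## 6 Conclusions

A deterministic update schedule selects a discount sequence, and tabular AOA settles on generic problems exactly when that sequence is geometric. Growing blocks correspond to $\gamma=1$. Schedule (3) covers the remaining values of $\gamma$ at a steady update rate. We have not treated convergence rates or the constrained algorithm of (AOA), and we do not claim that three states is the minimum in Theorem 2.

# A Appendix

**Preliminary bounds:** We have $\beta_m\ge\log\frac{1+n_{m+1}}{1+n_m}$ and $\beta_m\to0$. Hence $\alpha_{n_{m+1}}/\alpha_{n_m}\to1$, and
$$
\alpha_{n_m}=O(\beta_m/L_m). \tag{7}
$$

On $[-B-1,B+1]^d$, all $P_\theta$ have the same primitive zero pattern, and their nonzero entries are bounded below. Thus, for some $l_0$, products of $l_0$ of them have all entries bounded below. Consequently, a product of $l$ of them shrinks zero-sum row vectors by a factor $O(\rho^l)$, for some $\rho<1$.

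For $l\ge1$, we have $P_\theta^l-\mathbf 1\mu_\theta=(P_\theta-\mathbf 1\mu_\theta)^l$. The product rule gives, after increasing $\rho<1$,
$$
\|P_\theta^l-\mathbf 1\mu_\theta\|_{C^3}=O(\rho^l),\qquad\|G_k\|_{C^2}=O(\rho^k). \tag{8}
$$
The second bound uses $(\nabla P_\theta)\mathbf 1=0$.

## A.1 Schedules and the Limiting ODE

**Proof of Proposition 1:** By (7), the steps of age less than $k$ carry a fraction $O(k/L_m)$ of the weight of block $m$. This proves (a).

Suppose the number of steps $j<n$ of age exactly $k$ is $p_kn+O(\log n)$. By summation by parts, $\sum_j\alpha_j(\mathbb 1\{j\text{ has age }k\}-p_k)$ converges. Hence (2) holds with $w_k=1-\sum_{i<k}p_i$. Taking $p_k=\mathbb 1\{k<L\}/L$ proves (b).

For (c), put $N_0(m)=m$ and $N_{k+1}(m)=\lfloor\gamma N_k(m)\rfloor$, so that $n_m=\sum_kN_k(m)$. The increments $N_k(m+1)-N_k(m)$ lie in $\{0,1\}$, are nonincreasing in $k$, and sum to $L_m\ge1$. They therefore equal $\mathbb 1\{L_m>k\}$. So $N_k(m)$ counts the steps before $n_m$ of age $k$.

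Now $0\le\gamma^km-N_k(m)\le1/(1-\gamma)$, and only $O(\log m)$ of the $N_k(m)$ are nonzero. This gives the estimates on $n_m$ and $L_m$, and $p_k=(1-\gamma)\gamma^k$. Finally, $\beta_m=O(m^{-\sigma}\log m)$ is square summable. $\square$

**Proof of Lemma 1:** We use the Poisson equation method (Benveniste et al., 1990), with kernels that vary between blocks. Let $Z_m$ be the state of the perturbed simulation at time $n_m$. Set $f_l(\theta)=P_\theta^lr_\theta$, and define
$$
\Psi_m(\theta)=\frac1\delta\sum_{j\in I_m}\alpha_j\,\mathbb E_\Delta\big[\Delta f_{j-n_m}(\theta+\delta\Delta)\big],\qquad K_m(\theta)=\mathbb E_\Delta P_{\theta+\delta\Delta}^{L_m}.
$$
Here $\Psi_m(\theta)$ is an $\mathbb R^d$-valued function of the state. The unperturbed rewards are independent of $\Delta(m)$, so $\mathbb E[Y_m\mid\mathcal F_m]=\Psi_m(\theta(m))(Z_m)$. Also, $K_m(\theta(m))$ is the conditional transition matrix from $Z_m$ to $Z_{m+1}$.

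Taylor's formula and (8) give, in $C^1$,
$$
\Psi_m=\sum_{j\in I_m}\alpha_j\nabla f_{j-n_m}+O(\delta\beta_m)=O(\beta_m),\qquad K_m=P_\theta^{L_m}+O(\delta).
$$
The product rule and $\mu_\theta P_\theta=\mu_\theta$ give $\mu_\theta\nabla f_l=\sum_{k\le l}G_k$. Therefore $\mu_\theta\Psi_m$ satisfies the bound (4).

Write $K_{l,m}=K_l\cdots K_{m-1}$, with $K_{m,m}=I$. This is an average of products of at least $m-l$ transition matrices, so it shrinks zero-sum rows by a factor $O(\rho^{m-l})$. The same holds for its first derivatives after increasing $\rho$, because the rows of each $\nabla K_i$ are bounded and sum to zero. Put $\nu_m=\mu_\theta K_{0,m}$. Then
$$
\nu_m-\mu_\theta=\sum_{l<m}\mu_\theta(K_l-P_\theta^{L_l})K_{l+1,m}=O(\delta)\quad\text{in }C^1.
$$
Hence $\bar\Psi_m:=\nu_m\Psi_m$ satisfies (4).

With $e_s$ the unit row vector at $s$, define
$$
\phi_m(\theta,s)=\sum_{l\ge m}(e_s-\nu_m)K_{m,l}\Psi_l .
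$$
By (8), $\Psi_l$ differs from a state-independent function by $O_\delta(\alpha_{n_l})$ in $C^1$. Thus $\phi_m=O_\delta(\alpha_{n_m})$ in $C^1$. Moreover, $\phi_m-K_m\phi_{m+1}=\Psi_m-\bar\Psi_m$. Set $h_m=\phi_m(\theta(m),Z_m)$ and
$$
D_m=Y_m+\phi_{m+1}(\theta(m),Z_{m+1})-\bar\Psi_m(\theta(m))-h_m. \tag{9}
$$
Then $\mathbb E[D_m\mid\mathcal F_m]=0$ and $D_m=O_\delta(\beta_m)$. Replacing $\theta(m)$ by $\theta(m+1)$ in $\phi_{m+1}$ costs $O_\delta(\beta_m^2)$, which proves (5). $\square$

**Proof of Lemma 2:** By (5), Assumption 2 and martingale convergence, $\sum_m(Y_m-\bar\Psi_m(\theta(m)))$ converges almost surely. Let $y(t)=\sum_{m:\tau_{m+1}\le t}Y_m$. By (4), almost surely and uniformly in $u\le T$,
$$
y(t+u)-y(t)=\int_t^{t+u}F_{\chi(t')}(\bar\theta(t'))\,dt'+O(\delta T)+o(1). \tag{10}
$$
This holds for every schedule, with or without a profile.

On $[t,t+T]$, the variation of $\bar\theta$ is $O_\delta(T+1)$. Integration by parts and (8) show that replacing $\chi$ by $w$ in (10) costs at most
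$$
O_\delta(T+1)\sum_k\rho^k\sup_{u\le T}\Big|\int_t^{t+u}(\chi_k-w_k)\Big|.
$$
Each supremum is at most $T$. It tends to zero by (2), because the integrals are 1-Lipschitz in $u$. So the cost is $o(1)$.

The Skorokhod map keeps a path in $[-B,B]$ by minimal pushing at the endpoints. It is Lipschitz for the supremum norm on every interval $[0,u]$, with an absolute constant (Kruk et al., 2007). Applied coordinatewise, it sends $\bar\theta(t)+y(t+\cdot)-y(t)$ to $\bar\theta(t+\cdot)$. It also sends $\theta+\int_0^{\cdot}F_w(\Phi_u\theta)\,du$ to $\Phi_\cdot\theta$. Since $F_w$ is Lipschitz, Gronwall's inequality completes the proof. $\square$

## A.2 Memoryless Schedules

**Proof of Theorem 1:** Let $A_\gamma^\theta(s,a)$ be the discounted advantage, or the differential advantage if $\gamma=1$. Put $\omega_\theta=\mathbf 1^\top(I-\gamma P_\theta)^{-1}$, or $\omega_\theta=\mu_\theta$ if $\gamma=1$. For $w_k=\gamma^k$, (1) and the PG theorem give
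$$
F_w(\theta)_{s,a}=\mu_\theta(s)\pi^\theta(s,a)A^\theta_\gamma(s,a),\qquad\partial_{s,a}\mathcal V_\gamma=\omega_\theta(s)\pi^\theta(s,a)A^\theta_\gamma(s,a).
$$
Along (6), the derivative of $\mathcal V_\gamma$ is therefore $\sum_{s,a}\dot\theta_{s,a}^2\,\omega_\theta(s)/\mu_\theta(s)$ almost everywhere. So $\mathcal V_\gamma(\Phi_1\theta)>\mathcal V_\gamma(\theta)$ unless $\theta$ is a rest point.

At a rest point, each free logit equals $B$ if its advantage is positive, and $-B$ if it is negative. Hence, for all $\theta'\in\mathcal C$ and all $s$,
$$
\sum_ae^{\theta'_{s,a}}A^\theta_\gamma(s,a)\le\sum_ae^{\theta_{s,a}}A^\theta_\gamma(s,a)=0.
$$
Thus $\bar A(s):=\sum_a\pi^{\theta'}(s,a)A_\gamma^\theta(s,a)\le0$. The performance difference identities are $V_\gamma^{\theta'}-V_\gamma^\theta=(I-\gamma P_{\theta'})^{-1}\bar A$ for $\gamma<1$, and $J(\theta')-J(\theta)=\mu_{\theta'}\bar A$ for $\gamma=1$. It follows that the rest points are exactly $\Theta_\gamma$. For $\gamma<1$, they maximize the value of every state.

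Choose $c<\max\mathcal V_\gamma$ so that $\{\mathcal V_\gamma\ge c\}$ lies within $\eta$ of $\Theta_\gamma$. The continuous function $\mathcal V_\gamma(\Phi_1\theta)-\min\{\mathcal V_\gamma(\theta),c\}$ is positive on $\mathcal C$, hence at least some $2c'>0$. By Lemma 2, for small $\delta$ and all large $t$,
$$
\mathcal V_\gamma(\bar\theta(t+1))\ge\min\{\mathcal V_\gamma(\bar\theta(t)),c\}+c'.
$$
Iterating gives $\mathcal V_\gamma(\bar\theta(t))\ge c$ for all large $t$.

Finally, $\mathcal V_\gamma(\theta)$ is the inner product of $r$ with the vector $(\omega_\theta(s)\pi^\theta(s,a))_{s,a}$. This vector determines $\theta$ and does not depend on $r$. The convex function $r\mapsto\max_\theta\mathcal V_\gamma$ is differentiable almost everywhere. Every maximizing vector is a subgradient, so the maximizer is unique at those points. $\square$

**Proof of Remark 1:** Substituting $r_{\theta^*}=J(\theta^*)\mathbf 1+(I-P_{\theta^*})h^*$ gives
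$$
V_\gamma^{\theta^*}=\frac{J(\theta^*)}{1-\gamma}\mathbf 1+h^*-(1-\gamma)(I-\gamma P_{\theta^*})^{-1}P_{\theta^*}h^*.
$$
The last term is a stochastic matrix applied to $h^*$. Now use $J(\theta)=(1-\gamma)\mu_\theta V_\gamma^\theta\ge(1-\gamma)\min_sV_\gamma^{\theta^*}(s)$. $\square$

## A.3 All Other Schedules

**A family of MDPs:** Take states $1,\dots,d+1$. Each state $i\le d$ has actions $\pm1$, with reference action $-1$. The last state has the single action $0$. Fix $\lambda\in(0,1)$, vectors $v,q$, and a matrix $H$ with $H\mathbf 1=0$. For small $\epsilon>0$, define
$$
P(s'\mid s,a)=\lambda\mathbb 1\{s'=s\}+\frac{1-\lambda}{d+1}+\epsilon aH_{ss'},\qquad r(s,a)=v_s+aq_s .
$$
The mean action in state $i$ is $x_i=\tanh(\theta_i/2)\in[-b,b]$, where $b=\tanh(B/2)$. Put $X=\operatorname{diag}(x_1,\dots,x_d,0)$. Then
$$
r_\theta=v+Xq,\qquad HP_\theta=(\lambda I+\epsilon HX)H,\qquad\mu_\theta(i)=\tfrac1{d+1}+O(\epsilon|x|).
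$$
With $U_w(z)=\sum_{k\ge0}w_{k+1}z^k$, formula (1) becomes
$$
F_w(\theta)_i=\frac{1-x_i^2}{2}\,\mu_\theta(i)\,\Big[q+\epsilon\,U_w(\lambda I+\epsilon HX)\,H(v+Xq)\Big]_i . \tag{11}
$$
Expansions of (11) in $\epsilon$ are uniform in $\theta$ and $w$, since $\lambda<1$ and $0\le w_k\le1$.

**Proof of Lemma 3:** Write $U=U_w$. If $U'=U^2$ on $(0,1)$, then $U(z)=w_1/(1-w_1z)$, so $w_k=w_1^k$. We can therefore fix $\lambda\in(0,1)$ with $c:=U'(\lambda)-U(\lambda)^2\ne0$.

Let $\iota=\min\{\eta/2,(1-b^2)^2/24\}$ and $\kappa=1-\iota$. Take $d=2$ and
$$
M=\begin{pmatrix}\kappa&-1\\1&\kappa\end{pmatrix},\qquad H=\begin{pmatrix}\kappa&-1&1-\kappa\\1&\kappa&-1-\kappa\\0&0&0\end{pmatrix}.
$$
Since $M$ is invertible, there is $v$ with $Hv=\operatorname{sgn}(c)(1,1,0)^\top$. Set $q=-\epsilon U(\lambda)Hv$.

*Part (a).* Apply (11) to the all-ones sequence. This gives
$$
\frac{\partial J}{\partial x_i}=\operatorname{sgn}(c)\,\epsilon c'+O(\epsilon^2),\qquad c'=\frac13\Big(\frac1{1-\lambda}-U(\lambda)\Big).
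$$
We have $c'>0$ because $w\ne\mathbf 1$. For small $\epsilon$, both derivatives have the sign of $c$ and modulus in $[\epsilon c'/2,2\epsilon c']$. This proves (a). It also shows that the extrema of $J$ are at $x=\pm(b,b)$, and that the range of $J$ is at least $2b\epsilon c'$. Moving a distance $2\iota b$ along a side from either of these corners therefore changes $\hat J$ by at most $2\iota\le\eta$.

*Part (b).* For the sequence $w$, the first-order terms in the bracket in (11) cancel. The bracket equals
$$
\epsilon^2\big(U'(\lambda)-U(\lambda)^2\big)HXHv+O(\epsilon^3|x|^2).
$$
Consequently,
$$
F_w(\theta)_i=\frac{\epsilon^2|c|}{6}(1-x_i^2)\,g_i(x),\qquad g(x)=Mx+O(\epsilon|x|^2).
$$
So $DF_w(0)=\epsilon^2|c|M/12$. The symmetric part of $M$ is $\kappa I$, which proves (b).

*Part (c).* Take $\epsilon$ so small that $|g(x)-Mx|_\infty\le\iota|x|_\infty/2$. After a constant rescaling of time, (6) reads $\dot x_i=(1-x_i^2)^2g_i(x)$, with outward motion suppressed on the boundary. Each coordinate has speed at most $3b$.

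In the interior, $V=\sum_ix_i^2/(1-x_i^2)$ satisfies
$$
\dot V=2\langle x,g\rangle\ge|x|^2\ge(1-b^2)V .
$$
Thus solutions starting from $|\theta|\ge\varrho$ reach a side of the square within a bounded time.

Suppose this side is $x_1=b$. On it, $g_2\ge\iota b/2$, and $g_1>0$ whenever $x_2\le(1-2\iota)b$. So within a bounded time the solution is at a point with $x_1=b$ and $x_2\ge(1-2\iota)b$.

From that point, $g_2\ge b$ as long as $x_1\ge b/2$. The coordinate $x_2$ then needs time at most $2\iota/(1-b^2)^2\le1/12$ to reach $b$. In that time $x_1$ moves by at most $b/4$. Hence the solution reaches the side $x_2=b$.

These estimates are invariant under a quarter turn, which commutes with $M$. The solution therefore visits all four sides in order. Within a bounded time, it passes along a side within $2\iota b$ of each corner. The last observation in part (a) now gives (c). $\square$

**Proof of Lemma 4:** The statement is in the spirit of (Pemantle, 1990; Brandière & Duflo, 1996). Here the drift is repelling only on average, and (2) may converge arbitrarily slowly. We therefore argue directly, by comparing two independent continuations of a run. Take $\varrho,\delta\le B/2$.

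*Step 1: Noise.* We claim that, when $|\theta(m)|<\varrho$,
$$
\mathbb E[|D_m|^2\mid\mathcal F_m]\ge c_\delta\beta_m^2\quad\text{for some }c_\delta>0. \tag{12}
$$
The reward noise in (9) is uncorrelated with the other terms. It contributes at least a positive constant times $\sum_{j\in I_m}\alpha_j^2\ge\beta_m^2/L_m$. This proves (12) for blocks up to any fixed length.

For longer blocks, write $\theta=\theta(m)$. By (7)–(9),
$$
\mathbb E[D_m\mid\mathcal F_m,\Delta(m)=\Delta]=\beta_m\Delta\,\frac{J(\theta+\delta\Delta)-J(\theta)}{\delta}-\bar\Psi_m(\theta)+O_\delta(\beta_m/L_m).
$$
The first terms for $\Delta=(1,1)$ and $\Delta=(1,-1)$ are orthogonal. By Lemma 3(a), the former has norm at least a positive constant times $\beta_m$. For large $L_m$, the two conditional means therefore differ by at least a positive constant times $\beta_m$. Each of these values of $\Delta$ has probability $1/4$, so (12) follows.

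*Step 2: Averaging.* We use the near-identity change of variables from classical averaging theory. Let $\Gamma=DF_w(0)$, and define
$$
\Gamma_m=\int_{\tau_m}^{\tau_{m+1}}DF_{\chi(t)}(0)\,dt,\qquad E(t)=\int_0^te^{u-t}\big(DF_{\chi(u)}(0)-\Gamma\big)\,du .
$$
By (2) and (8), $E(t)\to0$. Since $\dot E=-E+DF_\chi(0)-\Gamma$, the matrices $E_m=E(\tau_m)$ satisfy
$$
E_{m+1}-E_m=\Gamma_m-\beta_m\Gamma+o(\beta_m).
$$

Fix a large $m_0$ and condition on $\mathcal F_{m_0}$. Run two independent continuations, marking the second with primes. Let $N$ be the first $m\ge m_0$ at which either parameter has norm at least $\varrho$. For large $m_0$, the projection is inactive at all updates $m_0\le m<N$.

Put $z_m=\theta(m)+h_m-\theta'(m)-h'_m$. For $m<N$, (5) gives
$$
z_{m+1}=(I+\hat\Gamma_m)z_m+D_m-D_m'+O_\delta(\beta_m^2).
$$
Here $\hat\Gamma_m$ is the average of $D\bar\Psi_m$ over the segment joining the two parameters. By (4) and (8), $\hat\Gamma_m=\Gamma_m+O((\varrho+\delta)\beta_m)$. Hence
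$$
(I-E_{m+1})(I+\hat\Gamma_m)(I-E_m)^{-1}=I+\beta_m\big(\Gamma+O(\varrho+\delta)+o(1)\big).
$$
Choose $\varrho$ and $\delta$ small and $m_0$ large, and use Lemma 3(b). Then $\zeta_m=(I-E_m)z_m$ satisfies, for $m<N$,
$$
\zeta_{m+1}=\hat\zeta_m+\xi_m+e_m,\qquad|\hat\zeta_m|^2\ge(1+c_0\beta_m)|\zeta_m|^2. \tag{13}
$$
The vector $\hat\zeta_m$ is determined by the past of the two runs, and $\xi_m=(I-E_{m+1})(D_m-D_m')$. Writing $\mathbb E_m$ for expectation given that past, Lemma 1 and (12) yield
$$
\mathbb E_m\xi_m=0,\qquad|\xi_m|\le C_1\beta_m,\qquad\mathbb E_m|\xi_m|^2\ge c_1\beta_m^2,\qquad|e_m|\le C_1\beta_m^2 .
$$
The positive constants $c_0,c_1,C_1$ do not depend on $m_0$.

*Step 3: Escape.* The stopped process $\zeta_{m\wedge N}$ is bounded. Taking expected squared norms in (13) and summing gives $\sum_m\beta_m\mathbb E[|\zeta_m|^2;\,m<N]<\infty$. Since $\sum_m\beta_m=\infty$,
$$
\liminf_{m\to\infty}\mathbb E[|\zeta_m|^2;\,m<N]=0. \tag{14}
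$$

Put $S=\sum_{m\ge m_0}\beta_m^2$, $p_m=\beta_m^2/S$ and $R=36C_1^2S$. The function $W(z)=1-e^{-|z|^2/R}$ increases with $|z|$ and satisfies
$$
|\nabla W|\le R^{-1/2},\qquad\nabla^2W\succeq\frac{2-6W}{R}\,I .
$$
The second bound follows from $ue^{-u}\le1-e^{-u}$. On the segment from $\hat\zeta_m$ to $\hat\zeta_m+\xi_m$, we have $W\le W(\hat\zeta_m)+1/6$. Taylor's formula therefore gives, for $m<N$,
$$
\begin{aligned}
\mathbb E_mW(\zeta_{m+1})&\ge W(\hat\zeta_m)+\frac{1-6W(\hat\zeta_m)}{2R}\,\mathbb E_m|\xi_m|^2-\frac{C_1\beta_m^2}{\sqrt R}\\
&\ge\Big(1-\frac{p_m}{12}\Big)W(\zeta_m)+\Big(\frac{c_1}{72C_1^2}-\frac{\sqrt S}{6}\Big)p_m .
\end{aligned}
$$
For large $m_0$, the last coefficient is at least $c_2=c_1/(144C_1^2)$. Thus $W_m=\mathbb EW(\zeta_{m\wedge N})$ satisfies
$$
W_{m+1}\ge(1-p_m/12)W_m+c_2\,p_m\,\mathbb P(N=\infty).
$$
Since $\sum_mp_m=1$, we obtain $\liminf_mW_m\ge c_2\mathbb P(N=\infty)/2$. On the other hand, (14) and $W\le\min\{1,|z|^2/R\}$ give $\liminf_mW_m\le\mathbb P(N<\infty)$. Therefore $\mathbb P(N=\infty)\le(1+c_2/2)^{-1}$.

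Let $\mathcal E_l$ be the event that $|\theta(m)|<\varrho$ for all $m\ge l$. The two continuations are independent, so $\mathbb P(N=\infty)=\mathbb P(\mathcal E_{m_0}\mid\mathcal F_{m_0})^2$. For fixed $l$ and all large $m_0$, it follows that
$$
\mathbb P(\mathcal E_l\mid\mathcal F_{m_0})\le(1+c_2/2)^{-1/2}<1 .
$$
By Lévy's zero-one law, the left side tends almost surely to the indicator of $\mathcal E_l$. Hence $\mathbb P(\mathcal E_l)=0$ for every $l$. $\square$

**Proof of Theorem 2:** Take the MDP of Lemma 3 with $\eta/2$ in place of $\eta$, and any reward noise of positive variance. Take $\varrho$ from Lemma 4 and $T$ from Lemma 3(c). Almost surely, $|\bar\theta(t)|\ge\varrho$ at arbitrarily late times $t$. From each such point, the flow visits $\{\hat J\le\eta/2\}$ and $\{\hat J\ge1-\eta/2\}$ within time $T$. For small $\delta$, Lemma 2 gives the claim.

Now replace $r$ by a nearby $r'$. By linearity and (8), $J$ and all $F_\chi$ change by $O(|r'-r|)$ in $C^1$. So Lemma 1 holds for the new run with the *old* fields, and with error $O((\delta+|r'-r|)\beta_m)$ in (4). Property (a) of Lemma 3 also persists. The proofs of Lemmas 2 and 4 apply with $\delta+|r'-r|$ in place of $\delta$ in the bias terms, which proves the last assertion. $\square$

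**Proof of Theorem 3:** Suppose $\lim_t\int_t^{t+T}\chi_k$ existed for all $k$ and $T$. It would be additive and monotone in $T$, hence linear, and the schedule would have a profile. So for some $T$, the averages $\bar w(t)=T^{-1}\int_t^{t+T}\chi$ have two distinct coordinatewise subsequential limits $w$ and $w'$. After exchanging them if necessary, we can choose $\lambda\in(0,1)$ and $c$ with $U_{w'}(\lambda)<c<U_w(\lambda)$.

Take the family above with
$$
d=1,\qquad H=\begin{pmatrix}1&-1\\0&0\end{pmatrix},\qquad v=(1,0)^\top,\qquad q=(-\epsilon c,0)^\top .
$$
By (11), uniformly over discount sequences $\tilde w$,
$$
F_{\tilde w}(\theta)=\frac{\epsilon(1-x^2)}{4}\big(U_{\tilde w}(\lambda)-c\big)+O(\epsilon^2). \tag{15}
$$
Fix a small $\epsilon$. Then take $\delta$ and $|r'-r|$ so small that the error in (10), including the change of rewards, is eventually at most $\epsilon^2$.

By (10), (15) and the Lipschitz property of the Skorokhod map, $\bar\theta$ moves by $O(\epsilon)$ on each late window $[t,t+T]$. Writing $x(t)=\tanh(\bar\theta(t)/2)$, we obtain
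$$
y(t+T)-y(t)=\frac{\epsilon T(1-x(t)^2)}{4}\big(U_{\bar w(t)}(\lambda)-c\big)+O(\epsilon^2).
$$
Thus, for some $c_3>0$ independent of $\epsilon$, this increment is at least $c_3\epsilon$ on arbitrarily late windows. It is at most $-c_3\epsilon$ on other arbitrarily late windows.

Suppose $\limsup_m\theta(m)-\liminf_m\theta(m)<c_3\epsilon$, where we may assume $c_3\epsilon<2B$. Then the iterates eventually avoid one endpoint of $[-B,B]$. If they avoid $B$, the projection never lowers them, so they rise by at least $c_3\epsilon$ on windows of the first kind. If they avoid $-B$, they fall by at least $c_3\epsilon$ on windows of the second kind. Both cases are contradictions.

Finally, $c<U_w(\lambda)\le1/(1-\lambda)$. So (15) with $\tilde w=\mathbf 1$ gives $J'\ge c_4\epsilon$ on $\mathcal C$ for some $c_4>0$, also for rewards near $r$. The theorem follows with $\eta=c_3c_4\epsilon^2$. $\square$
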